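\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\boldsymbol\alpha}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bA}{\mathbf A}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm i}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\garch}{{\rm GARCH}$(1,1)$}

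\begin{document}

\title[Recovering a GARCH model from its extremogram]{Recovering a \garch\ model from its extremogram and cross-extremogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inverse problem for the extremogram of a constant conditional correlation \garch\ process with positive coefficients. The innovations are normal variance mixtures subject to moment conditions which hold for Gaussian and Student noise. We show that a single extremogram or cross-extremogram, known at any infinite set of lags, determines the number of components, the tail index and the moment Lyapunov function. In dimension one it determines the law of the process up to scale, including the unknown noise density. For bivariate models with Gaussian or Student noise and almost all parameter values, the four extremograms and cross-extremograms determine the noise law and, up to rescaling of the components, both parameter matrices. If unequal thresholds and lower tails are also admitted at lags $0,1,2$, the same conclusion holds in every dimension, for an unknown mixing law and for all parameter values with an invertible ARCH matrix.
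\end{abstract}
\maketitle

\section{The extremogram as a description of a model}

This paper asks how much of a GARCH model can be read off from its extremal serial dependence. We consider a strictly stationary $\R^d$-valued series with components $X_{i,t}=\sigma_{i,t}Z_{i,t}$, where $(\bZ_t)$ is an iid noise sequence. The vector $\bW_t=(\sigma_{1,t}^2,\ldots,\sigma_{d,t}^2)'$ follows the constant conditional correlation \garch\ model of Bollerslev \cite{B} and Jeantheau \cite{J},
\begin{equation}\label{eq:model}
\bW_t=\ba_0+\ba\,\bX_{t-1}^2+\bb\,\bW_{t-1},\qquad t\in\mathbb Z .
\end{equation}
Here $\ba,\bb$ are $d\times d$ matrices and squares are taken componentwise. Let $F_i^\leftarrow$ be the quantile function of $X_{i,0}$. For a lag $h\ge0$ and $b>0$ put
\[
\rho_{ij}^\pm(h,b)=\lim_{\ve\downarrow0}\P\big(\pm X_{j,h}>F_j^\leftarrow(1-b\ve)\mid X_{i,0}>F_i^\leftarrow(1-\ve)\big),
\qquad \rho_{ij}(h)=\rho^+_{ij}(h,1).
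\]
The sequences $\rho_{ij}(h)$ are the {\em extremogram} ($i=j$) and the {\em cross-extremogram} ($i\ne j$) of Davis and Mikosch \cite{DM} and Davis et al.\ \cite{DMC}, in the form in which they are usually plotted. The functions $\rho_{ij}^\pm(h,b)$ correspond to other half-lines as extreme sets.

The extremogram was proposed as a correlogram for extreme events, and it is used like one. Matsui and Mikosch \cite{MM} bound it for bivariate \garch\ processes and assess fitted models with it. Their simulations suggest that it reacts strongly to changes in $\ba$ and $\bb$. Mikosch and Zhao \cite{MZ} base goodness-of-fit tests on it. In linear time series analysis such methods rest on a uniqueness theorem: the correlogram determines the coefficients of a causal invertible ARMA model in reduced form. It is far from clear that the extremogram has a similar property. It involves only pairs of observations, it is a limit at infinitely high thresholds, and it is invariant under increasing transformations of the components, so that even the tail index appears to be lost.

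The literature deals with the direct problem. Ehlert et al.\ \cite{EFJS} and Laurini et al.\ \cite{LFT} evaluate extremal characteristics of a given univariate model. Tails of multivariate models were studied by St\u aric\u a \cite{S}, in the triangular case by Damek et al.\ \cite{DMS} and Damek and Matsui \cite{DaMa}, and in the diagonal case by Mentemeier and Wintenberger \cite{MW} and Damek and Mentemeier \cite{DaMe}. Identifiability results such as those in \cite{J} start from the full law of the process. A related uniqueness problem, the recovery of a random walk from its distributions on a half-line, was treated by Chaumont and Doney \cite{CD} and Kwa\'snicki \cite{Kw}. We know of no earlier uniqueness theorem for the extremogram of GARCH returns.

We assume that all coefficients in \eqref{eq:model} are positive and that the noise satisfies the conditions of Section~\ref{sec:cond}, which cover Gaussian and Student laws. We prove the following.
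\begin{enumerate}
\item One sequence $\rho_{ij}(h)$, given at infinitely many lags, determines the dimension $d$, the tail index and the moment Lyapunov function (Theorem~\ref{thm:main}). For $d=1$ it determines the law of the process up to scale (Corollary~\ref{cor:uni}).
\item In any dimension, for normal variance mixtures and invertible $\ba$, the functions $\rho^\pm_{ij}(h,b)$ determine the noise law and, up to rescaling of the components, $\ba$ and $\bb$ (Theorem~\ref{thm:alld}).
\item For $d=2$, Gaussian or Student noise and almost all parameter values, the four sequences $\rho_{ij}(h)$ suffice for this conclusion (Theorem~\ref{thm:biv}).
\end{enumerate}

The idea is as follows. The expansion of $\rho_{ij}(h)$ for large $h$ comes from a saddle point at the minimum of the moment Lyapunov function $k$. It only reveals a sum of contributions from the two sides of this minimum, much as the period of an oscillation only reveals the width of a potential well; see Landau and Lifshitz \cite[\S12]{LL}. But the amplitude contains the Mellin transform of the noise, which has poles at $-\frac12,-\frac32,\ldots$. These poles mark known points on the left side of the well, and their heights turn out to determine $k$.

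\section{Some preliminaries}

\subsection{Conditions on the model}\label{sec:cond}
Equation \eqref{eq:model} is the stochastic recurrence equation
\[
\bW_t=\bA_t\bW_{t-1}+\ba_0,\qquad \bA_t=\ba\diag(\bZ_{t-1}^2)+\bb .
\]
We write $\bPi_h=\bA_h\cdots\bA_1$, $\bPi_0=I$ and $s_\infty=\sup\{s>0:\E|\bZ_0|^{2s}<\infty\}$. The process is called {\em admissible} if it satisfies (A), (B) and one of (M), (U):
\begin{itemize}
\item[(A)] All entries of $\ba_0,\ba,\bb$ are positive and the top Lyapunov exponent of $(\bA_t)$ is negative.
\item[(B)] $\bZ_0$ is unbounded and $\E|\bZ_0|^{2s}\to\infty$ as $s\uparrow s_\infty$.
\item[(M)] $\bZ_0=V^{1/2}\mathbf N$, where $\mathbf N$ is $N(0,P)$ distributed for a non-singular correlation matrix $P$, $V>0$ is independent of $\mathbf N$, $\E V=1$ and $\E e^{\ve/V}<\infty$ for some $\ve>0$.
\item[(U)] $d=1$ and $Z_0$ has unit variance and an even density $f$ which is $C^\infty$ near zero, with $f^{(2n)}(0)\ne0$ for all $n\ge0$.
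\end{itemize}
Conditions (B) and (M) hold for the standardized Gaussian, Student and symmetric normal inverse Gaussian laws. Condition (U) imposes no smoothness away from the origin.

Under (M) the components of $\bZ_0$ have a common smooth density $f$, and $f^{(2n)}(0)$ is a non-zero multiple of $\E V^{-n-1/2}$. Put
\[
p_n=n+\tfrac12,\quad n\ge0,\qquad\qquad m(s)=\E|Z_{1,0}|^{2s}.
\]
Under either (M) or (U), a Taylor expansion of $f$ shows that $m$ is meromorphic on $\re s<s_\infty$. Its poles are the points $-p_n$. They are simple, with residues $f^{(2n)}(0)/(2n)!\neq0$.

The columns of $\ba$ and $\bb$ span a cone $\mathcal K$ in which the ratios of the entries of any non-zero vector are uniformly bounded. Each $\bA_t$ maps $[0,\infty)^d$ into $\mathcal K$. We write $e_j$ for the unit vectors and $c,C$ for unimportant positive constants. Quantities belonging to a second process carry a tilde.

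\subsection{Regular variation and a Mellin formula}
The {\em moment Lyapunov function} is
\[
k(s)=\lim_{n\to\infty}\big(\E\|\bPi_n\|^s\big)^{1/n},\qquad -\infty<s<s_\infty ;
\]
see Proposition~\ref{prop:spec} for the existence of the limit. An admissible process satisfies the conditions of Kesten \cite[Theorems 3 and 4]{K}. Indeed, $\bA_1$ has positive entries and its spectral radius takes an interval of values on the support of $\bZ_0$. Its smallest row sum exceeds $c|\bZ_0|^2$, so by (B) the $s$th moment of this row sum exceeds $d^{s/2}$ for some $s\in(0,s_\infty)$. Kesten's theorem and Boman and Lindskog \cite{BL} give the following; see \cite[Section 3]{MM} and Buraczewski et al.\ \cite[Theorem 4.4.5]{BDM}. There are $\kappa\in(0,s_\infty)$ with $k(\kappa)=1$ and a random vector $\Theta$ of constant positive norm such that
\begin{equation}\label{eq:rv}
x^\kappa\,\P(x^{-1}\bW_0\in\cdot)\stackrel{v}{\to}\int_0^\infty\P(r\Theta\in\cdot)\,\kappa r^{-\kappa-1}dr,\qquad x\to\infty .
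\end{equation}
The tail index of $\bX_0$ is $2\kappa$. Since $\bW_0-\ba_0\in\mathcal K$, the entries of $\Theta$ are bounded away from zero and infinity. We take $\Theta$ independent of $(\bZ_t)$. The limit in \eqref{eq:rv} is invariant under the random map $\bA_1$, and by Buraczewski et al.\ \cite[Proposition 3.1]{BDGM} an invariant measure of this form is unique up to a constant. Thus, up to a constant, it depends only on the law of $\bA_1$.

Rescaling the components replaces $(\ba,\bb,\Theta)$ by $(D\ba D^{-1},D\bb D^{-1},D\Theta)$ for a positive diagonal matrix $D$, and leaves all extremograms unchanged. We call such pairs $(\ba,\bb)$ {\em equivalent}. In proofs we always {\em standardize} the process so that $m(\kappa)\,\E\Theta_i^\kappa=1$ for all $i$.

We have $\bW_h=\bPi_h\bW_0+\mathbf R_h$, where $\bPi_h$ and $\mathbf R_h$ are independent of $\bW_0$ and have moments of some order larger than $\kappa$. The multivariate Breiman lemma of Basrak et al.\ \cite{BDM02} therefore gives
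\begin{equation}\label{eq:min}
\rho^\pm_{ij}(h,b)=2\,\E\min\Big((Z_{i,0}^+)^{2\kappa}\Theta_i^\kappa,\ b\,(Z_{j,h}^\pm)^{2\kappa}(e_j'\bPi_h\Theta)^\kappa\Big).
\end{equation}
For $h\ge1$ the symmetry of $\bZ_0$ and $\bZ_h$ allows us to replace positive and negative parts by absolute values if we replace the factor $2$ by $\frac12$. Put
\[
Y_i=Z_{i,0}^2\Theta_i,\qquad N_{ij,h}(s)=\E\big[Y_i^{\kappa-s}(e_j'\bPi_h\Theta)^s\big].
\]
For $0<\sigma<\kappa$ and $x,y>0$ the residue theorem gives
\[
\min(x,y)^\kappa=\frac1{2\pi\ii}\int_{\re s=\sigma}x^{\kappa-s}y^s\frac{\kappa\,ds}{s(\kappa-s)} .
\]
Hence, by Fubini's theorem,
\begin{equation}\label{eq:mellin}
\rho_{ij}(h)=\frac1{2\pi\ii}\int_{\re s=\sigma}\frac{\kappa\,m(s)}{2s(\kappa-s)}\,N_{ij,h}(s)\,ds,\qquad h\ge1 .
\end{equation}

\section{The transfer operators and their properties}

We analyze $N_{ij,h}$ with the transfer operators of Kesten \cite{K}. They are needed for complex $s$ with large negative real part. For this reason we let them act on holomorphic functions, an idea due to Ruelle \cite{R}.

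Let $\lambda$ be the Perron root of $\bb$. Since $\bPi_n\ge\bb^n$ entrywise, (A) gives $\lambda<1$. Choose positive vectors $u,v$ with
\[
\bb v=\lambda v,\qquad \bb'u=\lambda u,\qquad u'v=1,\qquad v_1+\cdots+v_d=1,
\]
and put $a=\ba'u$ and $B=\bb'/\lambda$. The simplex $\Delta=\{\xi\ge0:v'\xi=1\}$ contains $u$ and has the vertices $\hat e_l=e_l/v_l$. We use the norm $\sum_lv_l|\xi_l|$ on $\mathbb C^d$. For some $\delta\in(0,1)$ the matrix $B-\delta uv'$ is non-negative, and then its norm is $1-\delta$. So $B$ contracts the complex hyperplane $\{v'\xi=1\}$ by the factor $1-\delta$, with fixed point $u$. Let $U$ be a small $\ve_0$-neighborhood of $\Delta$ in this hyperplane and $H$ the Banach space of bounded holomorphic functions on $U$. A function in $H$ which vanishes on $\Delta$ is zero.

For $\re s<s_\infty$ and $\xi\in\Delta$ define
\[
T_s\vp(\xi)=\E\Big[(v'\bA_1'\xi)^s\,\vp\Big(\frac{\bA_1'\xi}{v'\bA_1'\xi}\Big)\Big].
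\]
If $d=1$, then $H=\mathbb C$ and $T_s$ is the number $\E\bA_1^s$. Under (M) we extend $T_s\vp$ to $U$ as follows. Put
\[
\mu_l(\xi)=v_l(\ba'\xi)_l/\lambda,\qquad \mu_l=\mu_l(u)=a_lv_l/\lambda .
\]
These functions are positive on $\Delta$. With $w_l=\mu_l(\xi)Z_{l,0}^2$ we have $\bA_1'\xi=\lambda(B\xi+\sum_lw_l\hat e_l)$. Let $F(x)$ be the average of the density of $\bZ_0$ over the $2^d$ points $(\pm\sqrt{x_1},\ldots,\pm\sqrt{x_d})$. Writing $|w|=\sum_lw_l$ and taking $w$ as the variable of integration, we get
\begin{equation}\label{eq:T}
T_s\vp(\xi)=\lambda^s\int_{(0,\infty)^d}(1+|w|)^s\,\vp\Big(\frac{B\xi+\sum_lw_l\hat e_l}{1+|w|}\Big)J(w,\xi)\,\frac{dw}{\sqrt{w_1\cdots w_d}},
\end{equation}
where
\[
J(w,\xi)=F\Big(\frac{w_1}{\mu_1(\xi)},\ldots,\frac{w_d}{\mu_d(\xi)}\Big)\prod_l\mu_l(\xi)^{-1/2}.
\]
Now $F(x)=\E[V^{-d/2}F_{\mathbf N}(x/V)]$, where $F_{\mathbf N}$ is the corresponding function for $\mathbf N$. The function $F_{\mathbf N}$ is entire, and it is bounded by $Ce^{-c|x|}$ within distance one of a thin sector $\{|\arg x_l|\le\ve,\ l\le d\}$. For small $\ve_0$, Cauchy's inequalities show that the $w$-derivatives of order $n\ge0$ satisfy
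\begin{equation}\label{eq:J}
|\partial_w^nJ(w,\xi)|\le C_n\,\E\big[V^{-d/2-n}e^{-c|w|/V}\big],\qquad w\ge0,\ \xi\in U .
\end{equation}
For $\xi\in U$ the argument of $\vp$ in \eqref{eq:T} lies within distance $(1-\delta)\ve_0$ of $\Delta$. Thus \eqref{eq:T} converges for $\re s<s_\infty$ and defines a holomorphic family of operators on $H$. They are compact by Montel's theorem.

Finally, write $w=(e^r-1)\theta$ with $|\theta|=1$ and integrate over $\theta$. This gives the norm convergent integral
\begin{equation}\label{eq:laplace}
T_s=\lambda^s\int_0^\infty e^{sr}r^{d/2-1}K(r)\,dr .
\end{equation}
By \eqref{eq:J} and Cauchy's inequalities for $\vp$, the operator-valued function $K$ is $C^\infty$ on $[0,\infty)$ in norm, and each of its derivatives grows at most exponentially.

\begin{proposition}\label{prop:spec}
Assume that the process is admissible and let $s<s_\infty$ be real.
\begin{enumerate}
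\item The limit $k(s)$ exists and is an algebraically simple eigenvalue of $T_s$. All other spectral values have smaller modulus. The spectral projection is $\vp\mapsto\eta_s(\vp)\vp_s$, where $\vp_s>0$ on $\Delta$, $\vp_s(u)=1$ and $\eta_s$ is a positive measure on $\Delta$.
\item For real $y\ne0$ the spectral radius of $T_{s+\ii y}$ is smaller than $k(s)$, and $\|T_{s+\ii y}\|\to0$ as $|y|\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $d=1$ this holds because $\log\bA_1$ has a density. Assume (M). The last assertion follows from \eqref{eq:laplace} and the Riemann--Lebesgue lemma.

For $\xi\in\Delta$ we have $T_s^n1(\xi)=\E(\xi'\bPi_nv)^s$. Since $\bPi_nv\in\mathcal K$, this is comparable with $\E\|\bPi_n\|^s$, uniformly in $n$ and $\xi$. The supremum over $\Delta$ is submultiplicative in $n$ and the infimum is supermultiplicative. Hence $k(s)$ exists and
\[
c\,k(s)^n\le T_s^n1\le C\,k(s)^n\qquad\text{on }\Delta .
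\]
It follows that the compact operator $T_s$ has spectral radius $k(s)$ and no non-trivial Jordan blocks of this modulus. The Ces\`aro means of $k(s)^{-n}T_s^n1$ therefore converge to an eigenfunction which is positive on $\Delta$. After normalization this is $\vp_s$.

Now let $y\in\R$ and $T_{s+\ii y}\vp=z\,k(s)\vp$ with $|z|\ge1$ and $\vp\ne0$. On the cone over $\Delta$ put $\psi(\xi)=(v'\xi)^{\ii y}(\vp/\vp_s)(\xi/v'\xi)$. Then $z\psi(\xi)$ is an average of $\psi(\bA_1'\xi)$ with positive weights. If $|\psi|$ is maximal at $\xi$, we conclude that $|z|=1$ and $\psi(A'\xi)=z\psi(\xi)$ for every $A$ in the support of $\bA_1$. In particular, $|\psi|$ is also maximal at $A'\xi$.

The support contains $\bb$, and $B^n\xi\to(v'\xi)u$. So $|\psi|$ is maximal at $u$. Thus $\vp(u)\ne0$, which shows that the eigenspace is one-dimensional. The choice $A=\bb$, $\xi=u$ gives $z=\lambda^{\ii y}$. Consequently $\psi(B^nA'u)=\lambda^{\ii y}\psi(u)$ for all $n$, and $n\to\infty$ yields $(v'A'u)^{\ii y}=\lambda^{\ii y}$ for all $A$ in the support. The numbers $v'A'u$ fill an interval, so $y=0$ and $z=1$.

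Finally, $\eta_s(\vp)=\lim_nk(s)^{-n}T_s^n\vp(u)$ is a limit of positive measures on $\Delta$ with bounded mass.
\end{proof}

By analytic perturbation theory (Kato \cite[Chapter VII]{Ka}), $k(s)$, $\vp_s\in H$ and $\eta_s\in H^*$ extend holomorphically to a neighborhood of $(-\infty,s_\infty)$. Next we let $s\to-\infty$.

\begin{proposition}\label{prop:left}
For an admissible process, $\lambda^pk(-p)$ and $\vp_{-p}$ extend to bounded holomorphic functions on some half-plane $\re p>p_*$. As $p\to\infty$,
\begin{equation}\label{eq:weyl}
k(-p)\sim c_p:=\frac{F(0)}{\sqrt{\mu_1\cdots\mu_d}}\,\Big(\frac\pi p\Big)^{d/2}\lambda^{-p},
\end{equation}
where $F(0)$ is the density of $\bZ_0$ at zero. Moreover, $\eta_{-p}$ converges in $H^*$ to evaluation at $u$, and $\vp_{-p}$ converges in $H$ to
\[
\vp_{-\infty}(\xi)=\prod_{n\ge0}\prod_l\big(\mu_l/\mu_l(B^n\xi)\big)^{1/2}.
\]
Under {\rm(M)}, $T_{-p}/c_p$, $k(-p)/c_p$ and $\vp_{-p}$ have asymptotic expansions in powers of $1/p$.
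\end{proposition}

\begin{proof}
Under (U) we have $\lambda^pk(-p)=\E(1+\mu_1Z_0^2)^{-p}$, and Laplace's method applies. Under (M), subtract from $K$ in \eqref{eq:laplace} a Taylor polynomial of high degree and integrate the remainder by parts repeatedly. For every $n$ we obtain, uniformly on some right half-plane,
\[
T_{-p}/c_p=L_0+p^{-1}L_1+\cdots+p^{-n}L_n+O(|p|^{-n-1}).
\]
By \eqref{eq:T}, $L_0\vp(\xi)=\vp(B\xi)\prod_l(\mu_l/\mu_l(\xi))^{1/2}$. Multiplication by $\vp_{-\infty}$ is invertible on $H$ and conjugates $L_0$ to the operator $\vp\mapsto\vp\circ B$. The powers of the latter converge in norm to $\vp\mapsto\vp(u)$. So $1$ is a simple dominant eigenvalue of $L_0$, and all assertions follow by perturbation of this eigenvalue.
\end{proof}

We collect some properties of $\Lambda=\log k$. It is real analytic and, by H\"older's inequality, convex. It vanishes at $0$ and $\kappa$, and by \eqref{eq:weyl} it tends to infinity as $s\to-\infty$. For $s>0$ we have $k(s)\ge\inf_\Delta T_s1\ge c^s\E|\bZ_0|^{2s}$. Hence (B) implies
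\begin{equation}\label{eq:right}
\lim_{s\uparrow s_\infty}\Lambda(s)=\infty,\qquad\text{and}\qquad\lim_{s\to\infty}\Lambda(s)/s=\infty\quad\text{if }s_\infty=\infty .
\end{equation}
Thus $0$ and $\kappa$ are the only zeros, and $\Lambda$ has a unique minimum at some $s_*\in(0,\kappa)$. Put $k_*=k(s_*)<1$.

We have $\Lambda''(s_*)>0$. Otherwise $\Lambda(s)-\Lambda(s_*)\sim c(s-s_*)^{2n}$ with $n\ge2$. On the ray $\arg(s-s_*)=\pi/n$ this would contradict the bound $|k(s)|\le k(\re s)$ from Proposition~\ref{prop:spec}. Therefore the equation
\begin{equation}\label{eq:morse}
\Lambda(s(z))=\Lambda(s_*)+z^2
\end{equation}
defines an increasing real analytic diffeomorphism $z\mapsto s(z)$ of $\R$ onto $(-\infty,s_\infty)$.

\section{The extremogram and cross-extremogram at large lags}

Put $\chi_{i,s}(\xi)=\E[Y_i^{\kappa-s}(\xi'\bA_1\Theta)^s]$. Conditioning on $\bA_2,\ldots,\bA_h$, we find
\begin{equation}\label{eq:N}
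N_{ij,h}(s)=v_j^s\,\big(T_s^{h-1}\chi_{i,s}\big)(\hat e_j),\qquad h\ge1 .
\end{equation}

\begin{lemma}\label{lem:chi}
The map $s\mapsto\chi_{i,s}\in H$ is holomorphic for $\re s<\min(\kappa+\frac12,s_\infty)$. It extends meromorphically to $\re s<s_\infty$, with poles at most at the points $\kappa+p_n$. On every line $\re s=\sigma\in(0,\kappa)$ the function $|m(s)|\,\|\chi_{i,s}\|$ is bounded.
\end{lemma}

\begin{proof}
Since $\bA_1\Theta\in\mathcal K$, we may choose $\ve_0$ so small that, for $\xi\in U$, the number $\xi'\bA_1\Theta$ has argument in $[-1,1]$ and modulus comparable with $1+|\bZ_0|^2$. Then
\[
\|\chi_{i,\sigma+\ii y}\|\le C_\sigma e^{|y|}\,\E\big[|Z_{i,0}|^{2(\kappa-\sigma)}(1+|\bZ_0|^2)^\sigma\big].
\]
The right-hand side is finite and locally bounded in the stated range, which proves the first assertion.

Integrating out everything except $Z_{i,0}$, we write $\chi_{i,s}=\int_\R|x|^{2(\kappa-s)}Q_s(x)\,dx$. The integral over $|x|>\ve$ is holomorphic on $\re s<s_\infty$. Near $x=0$ the $H$-valued function $Q_s(x)$ is $C^\infty$ in $x$, and its derivatives are holomorphic in $s$. Under (U) this is clear. Under (M) it follows by dominated convergence, because all negative moments of $V$ are finite. We expand $Q_s$ at zero. The odd powers do not contribute, and $x^{2n}$ produces at most a pole at $\kappa+p_n$.

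Under (M) we have $m(s)=2^s\pi^{-1/2}\Gamma(s+\frac12)\E V^s$, so $m(\sigma+\ii y)=O(|y|^\sigma e^{-\pi|y|/2})$. For $d=1$ both $m$ and $\chi_{1,s}$ are bounded on the line. This gives the last assertion.
\end{proof}

Define
\begin{equation}\label{eq:g}
G_{ij}(s)=v_j^s\,\vp_s(\hat e_j)\,\eta_s(\chi_{i,s}),\qquad
g_{ij}(s)=\frac{\kappa\,m(s)\,G_{ij}(s)}{2s(\kappa-s)},\qquad
\gamma_{ij}(z)=g_{ij}(s(z))\,s'(z).
\end{equation}
The function $g_{ij}$ is meromorphic near $(-\infty,s_\infty)$, and $\gamma_{ij}$ is meromorphic near $\R$. By Proposition~\ref{prop:spec}, $G_{ij}(s)>0$ for real $s\le\kappa$. Hence {\em every $-p_n$ is a simple pole of $g_{ij}$}. All other real poles are among $0$, $\kappa$ and the points $\kappa+p_n$.

\begin{proposition}\label{prop:exp}
For an admissible process, $\gamma_{ij}(0)>0$ and, in the sense of asymptotic series,
\begin{equation}\label{eq:exp}
\rho_{ij}(h+1)\sim\frac{k_*^h}{2\pi}\sum_{n\ge0}(-1)^n\,\Gamma(n+\tfrac12)\,\frac{\gamma_{ij}^{(2n)}(0)}{(2n)!}\,h^{-n-1/2},\qquad h\to\infty .
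\end{equation}
\end{proposition}

\begin{proof}
Positivity follows from $s_*\in(0,\kappa)$. Insert \eqref{eq:N} in \eqref{eq:mellin} with $\sigma=s_*$, and fix a small $\ve>0$. By Proposition~\ref{prop:spec} and compactness there is $\bar k<k_*$ such that, on the line of integration, $\|T_s^h\|\le C\bar k^h$ for $|\im s|\ge\ve$, and $T_s^h=k(s)^h\eta_s(\cdot)\vp_s+O(\bar k^h)$ for $|\im s|\le\ve$. Lemma~\ref{lem:chi} gives
\[
\rho_{ij}(h+1)=\frac1{2\pi\ii}\int_{s_*-\ii\ve}^{s_*+\ii\ve}k(s)^hg_{ij}(s)\,ds+O(\bar k^h).
\]
We substitute $s=s(z)$ and move the path to the imaginary axis. The connecting arcs can be taken in $\{\re z^2\le-c\}$. Up to an exponentially small relative error we obtain $(2\pi)^{-1}k_*^h\int_{-\ve'}^{\ve'}e^{-hy^2}\gamma_{ij}(\ii y)\,dy$ for some $\ve'>0$. Laplace's method finishes the proof.
\end{proof}

\begin{remark}
The first term gives $\rho_{ij}(h)\sim c_{ij}h^{-1/2}k_*^h$, where $(c_{ij})$ is a positive matrix of rank one. This is the exact rate behind exponential upper bounds such as those in \cite[Section 4]{MM}. It is a result of Bahadur--Rao type; compare Buraczewski and Mentemeier \cite{BM}. For the inverse problem we need the whole series.
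\end{remark}

We will use a special case of the Blaschke condition: a bounded holomorphic function on a right half-plane is zero if it vanishes at $p_n$ for all large $n$ in a set of density one.

\begin{theorem}\label{thm:main}
Consider two admissible processes of dimensions $d$ and $\wt d$, possibly with different noise laws. Assume that, for some $i,j\le d$ and $i',j'\le\wt d$,
\[
\rho_{ij}(h)=\wt\rho_{i'j'}(h)\qquad\text{for infinitely many }h .
\]
Then $d=\wt d$, $s_\infty=\wt s_\infty$ and $k=\wt k$. In particular, the tail index and the spectral radii of $\bb$ and $\ba+\bb$ are the same for both processes. Moreover, $g_{ij}$ and $\wt g_{i'j'}$ have the same residue at $-p_n$ for all $n$ in a set of density one.
\end{theorem}

\begin{proof}
We drop the indices. Comparing the two expansions \eqref{eq:exp} along the given lags, we get first $k_*=\wt k_*$ and then equality of all coefficients. By the identity theorem,
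\begin{equation}\label{eq:even}
\gamma(z)+\gamma(-z)=\wt\gamma(z)+\wt\gamma(-z)
\end{equation}
as meromorphic functions near $\R$. To $z\in\R$ we attach the {\em height} $\log k_*+z^2$. By \eqref{eq:morse}, the real poles of the left-hand side have heights among
\[
\ell_n=\Lambda(-p_n),\quad n\ge0,\qquad\text{and}\qquad \mathcal R=\{0\}\cup\{\Lambda(\kappa+p_n):\kappa+p_n<s_\infty\}.
\]
If $\ell_n\notin\mathcal R$, there is no cancellation. In this case the left-hand side has a simple pole at the negative point of height $\ell_n$, and its residue is that of $g$ at $-p_n$. The same description applies to the right-hand side.

By \eqref{eq:right}, $\mathcal R$ has $o(x)$ points in $[0,x]$. By \eqref{eq:weyl}, for some real $C_0$,
\begin{equation}\label{eq:heights}
\ell_n=p_n|\log\lambda|-\tfrac d2\log p_n+C_0+o(1).
\end{equation}
So the number of heights of poles in $[0,x]$ is asymptotic to $x/|\log\lambda|$. Hence $\lambda=\wt\lambda$.

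The set $\mathcal N=\{n:\ell_n\notin\mathcal R\cup\wt{\mathcal R}\}$ has density one. For $n\in\mathcal N$, \eqref{eq:even} provides an integer $r_n$ with $\ell_n=\wt\ell_{n+r_n}$. From \eqref{eq:heights} we get $r_n=o(n)$ and then
\[
r_n|\log\lambda|=\tfrac12(\wt d-d)\log n+C_0-\wt C_0+o(1),\qquad n\in\mathcal N .
\]
A sequence $c_1\log n+c_2$ with $c_1\ne0$ has distance at least $\frac14$ from the integers on a set of positive upper density. Therefore $d=\wt d$, and $r_n$ equals a fixed integer $r$ for all large $n\in\mathcal N$.

By Proposition~\ref{prop:left} and the Blaschke condition, $\lambda^p(k(-p)-\wt k(-p-r))$ vanishes on a half-plane. By analytic continuation and \eqref{eq:right}, $s_\infty=\wt s_\infty+r$ and $\Lambda(s)=\wt\Lambda(s-r)$ for all $s<s_\infty$. The smaller zero of both $\Lambda$ and $\wt\Lambda$ is $0$, so $r=0$. The assertion about residues now follows from \eqref{eq:even}. Finally, $\kappa$ is the larger zero of $\Lambda$, and $k(1)$ is the spectral radius of $\E\bA_1=\ba+\bb$. Here $s_\infty>1$, by (B) and the finite variance of the noise.
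\end{proof}

\begin{corollary}\label{cor:uni}
If the extremograms of two admissible univariate \garch\ processes agree at infinitely many lags, then $\ba=\wt\ba$, $\bb=\wt\bb$ and $Z_0\stackrel d=\wt Z_0$. Thus the processes have the same law up to a constant factor.
\end{corollary}

\begin{proof}
Here $k(s)=\E\bA_1^s$, so $\bA_1\stackrel d=\wt\bA_1$. We have $\bb=\operatorname{ess\,inf}\bA_1$, $\ba=\E\bA_1-\bb$ and $Z_0^2=(\bA_1-\bb)/\ba$. The noise is symmetric, and $\ba_0$ is a scale parameter.
\end{proof}

\begin{remark}
Matsui and Mikosch \cite{MM} compare bivariate fits with componentwise univariate fits by simulation. Theorem~\ref{thm:main} shows that the two types of model can be told apart from the extremogram of one component. If $d\ge2$, then $\rho_{11}$ agrees with the extremogram of an admissible univariate model at only finitely many lags. This holds however small the positive off-diagonal coefficients are, and however the univariate noise density is chosen within (B) and (U).
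\end{remark}

\section{Identification of a multivariate \garch\ process}

By \eqref{eq:min} and the uniqueness of the limit in \eqref{eq:rv}, all extremograms depend only on the noise law and the equivalence class of $(\ba,\bb)$. In particular, $\ba_0$ cannot be recovered. We now give conditions under which nothing else is lost.

\subsection{Arbitrary dimension and unequal thresholds}

\begin{theorem}\label{thm:alld}
Consider two $d$-dimensional processes satisfying {\rm(A), (B)} and {\rm(M)}, with $\ba$ invertible. Assume that $\rho_{11}(h)=\wt\rho_{11}(h)$ for infinitely many $h$, and that
\[
\rho^\pm_{ij}(h,b)=\wt\rho^\pm_{ij}(h,b)\qquad\text{for }h=0,1,2,\text{ all }i,j\text{ and all }b>0 .
\]
Then $(\ba,\bb)$ and $(\wt\ba,\wt\bb)$ are equivalent and $\bZ_0\stackrel d=\wt\bZ_0$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $k=\wt k$ and $\kappa=\wt\kappa$. We apply to \eqref{eq:min} the identity
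\begin{equation}\label{eq:inv}
\int_0^\infty\min(x,by)\,b^{-\sigma-1}db=\frac{x^{1-\sigma}y^\sigma}{\sigma(1-\sigma)},\qquad0<\sigma<1 .
\end{equation}

{\em The matrices.} With $\sigma=s/\kappa$ we get $mN_{ij,h}=\wt m\wt N_{ij,h}$ on $(0,\kappa)$ for $h=1,2$. The functions $N_{ij,h}$ are positive and analytic on $(-\infty,\kappa)$, so the ratios $N_{ij,h}/N_{11,1}$ of the two models agree there. We have
\[
e_j'\bPi_h\Theta\ge(\bb^{h-1}\ba)_{ji}Y_i .
\]
The ratio of the two sides is close to one when $|Z_{i,0}|$ is large and all other noise variables involved are small. Hence
\[
N_{ij,h}(-p)^{1/p}=\Big(\E\big[Y_i^\kappa\,(Y_i/e_j'\bPi_h\Theta)^p\big]\Big)^{1/p}\to\frac1{(\bb^{h-1}\ba)_{ji}},\qquad p\to\infty .
\]
It follows that $\wt\ba=c\ba$ and $\wt\bb\wt\ba=c\bb\ba$ for some $c>0$, and so $\wt\bb=\bb$. The spectral radius of $c\ba+\bb$ is strictly increasing in $c$. Thus $k(1)=\wt k(1)$ forces $c=1$.

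{\em The correlations.} Take $h=0$, $i\ne j$ and $\sigma=\frac12$ in \eqref{eq:inv}, and divide the results for the two signs. The factors involving $\Theta$ and $V$ cancel. What remains is $I(P_{ij})/I(-P_{ij})$, where
\[
I(r)=\int_0^\infty\!\!\int_0^\infty(xy)^\kappa e^{-(x^2+y^2)/2+rxy}\,dx\,dy .
\]
This ratio is strictly increasing in $P_{ij}$, so $P=\wt P$.

{\em The mixing law.} The part of degree $n$ in the Taylor series of $F$ is $\E[V^{-d/2-n}]F_{\mathbf N,n}$, where $F_{\mathbf N,n}$ is the corresponding part of $F_{\mathbf N}$. The latter is a positive multiple of an average of $(-z'P^{-1}z)^n$, so it has constant sign on $(0,\infty)^d$. Suppose that $n\ge0$ is the smallest index with $\delta_n=\E V^{-d/2-n}-\E\wt V^{-d/2-n}\ne0$. Then $|J-\wt J|\le C|w|^n$ by \eqref{eq:J}, and so $\|T_{-p}-\wt T_{-p}\|=O(\lambda^{-p}p^{-d/2-n})$. By Proposition~\ref{prop:left} and \eqref{eq:T},
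\[
\lambda^pp^{d/2+n}\,\eta_{-p}\big((T_{-p}-\wt T_{-p})\wt\vp_{-p}\big)\to
\delta_n\int e^{-|w|}F_{\mathbf N,n}\Big(\frac{w_1}{\mu_1},\ldots,\frac{w_d}{\mu_d}\Big)\prod_l\frac{dw_l}{\sqrt{\mu_lw_l}}\ne0 .
\]
But the left-hand side is a multiple of $k(-p)-\wt k(-p)=0$. Hence all $\delta_n$ vanish. Since $1/V$ has an exponential moment, this moment problem is determinate, and $V\stackrel d=\wt V$.
\end{proof}

\subsection{Bivariate models and equal thresholds}
We return to the setting of the empirical study in \cite{MM}, where only the four sequences $\rho_{ij}(h)$ are used. By a {\em bivariate Student model} we mean a process with $d=2$ which satisfies (A) and whose noise has a bivariate $t$-distribution with unit variances, correlation $\varrho\in(-1,1)$ and $\nu\in(2,\infty]$ degrees of freedom. The value $\nu=\infty$ stands for the Gaussian law.

We first introduce coordinates. Put
\[
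x_1=u_2v_2,\qquad x_2=-u_1v_1=x_1-1,\qquad v_\perp=(x_1v_1,x_2v_2)',\qquad u_\perp=(1/v_1,-1/v_2)' .
\]
Then $(u,u_\perp)$ and $(v,v_\perp)$ are dual bases, and $\bb=\lambda(vu'+q\,v_\perp u_\perp')$ with $|q|<1$. With $y_l=(\ba'u_\perp)_l/a_l$ we have
\begin{equation}\label{eq:coord}
\frac{\alpha_{jl}v_l}{v_j}=\lambda\mu_l(1+x_jy_l),\qquad
\frac{\beta_{j1}v_1}{v_j}=\lambda(qx_j-x_2),\qquad
\frac{\beta_{j2}v_2}{v_j}=\lambda(x_1-qx_j).
\end{equation}
The seven numbers $\lambda,\mu_1,\mu_2,x_1,q,y_1,y_2$ depend only on the equivalence class of $(\ba,\bb)$, and by \eqref{eq:coord} they determine it.

Write the Perron vector of $\ba+\bb$ as $v+\zeta v_\perp$, and put $\omega_l=\mu_l(1+x_l\zeta)>0$ and $\Omega=k(1)/\lambda$. Multiplying the eigenvalue equation by $u'$ and $u_\perp'$ gives
\begin{equation}\label{eq:one}
\Omega=1+\omega_1+\omega_2,\qquad \omega_1y_1+\omega_2y_2=\zeta(\Omega-q).
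\end{equation}
Finally, put $z_l=y_l/(1-q)$, $\bar z=z_1+z_2$, $\bar x=x_1+x_2$ and
\begin{align*}
\Phi&=\sum_{n\ge0}\sum_{l=1}^2\log\frac{1+q^nx_1y_l}{1+q^nx_2y_l},\\
\dot\Phi&=(\omega_2-\omega_1)\,\partial_q\Phi+(\zeta-\bar z\omega_2)\,\partial_{y_1}\Phi+(\bar z\omega_1-\zeta)\,\partial_{y_2}\Phi .
\end{align*}
The logarithms are defined because $(\bb^n\ba)_{jl}=\lambda^nv_ja_l(1+q^nx_jy_l)$ is positive. We call $(\ba,\bb)$ {\em regular} if
\begin{equation}\label{eq:regular}
\zeta\,\bar x\,(\mu_1-\mu_2)\,\dot\Phi\ne0 .
\end{equation}

\begin{theorem}\label{thm:biv}
The regular pairs form an open subset of $(0,\infty)^8$ whose complement has Lebesgue measure zero. For every regular $(\ba,\bb)$ and every $\nu\in(2,\infty]$ the following holds for all but countably many $\varrho$.

Let a bivariate Student model have these parameters, and consider an arbitrary second bivariate Student model. Assume that, for each pair $(i,j)$, $\rho_{ij}(h)=\wt\rho_{ij}(h)$ for infinitely many $h$. Then $(\ba,\bb)$ and $(\wt\ba,\wt\bb)$ are equivalent, $\nu=\wt\nu$ and $|\varrho|=|\wt\varrho|$. If also $\rho_{12}(0)=\wt\rho_{12}(0)$, then $\varrho=\wt\varrho$.
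\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:regular} is real analytic on $(0,\infty)^8$. At $q=0$, $y_1=y_2=y\ne0$ we have $\zeta\ne0$ by \eqref{eq:one}, and
\[
\dot\Phi=2y\,(\omega_2-\omega_1)\Big(1-\frac1{(1+x_1y)(1+x_2y)}\Big).
\]
If $\bar x\ne0$ and $\mu_1\ne\mu_2$, this is non-zero for small $y$, because $\omega_l\to\mu_l$ as $y\to0$. This proves the first assertion. We divide the rest of the proof into five steps.

\smallskip
{\em Step 1: the noise and the vectors $v$ and $a$.} By Theorem~\ref{thm:main}, $k=\wt k$, $\lambda=\wt\lambda$ and $\nu=2s_\infty=\wt\nu$. Hence $m=\wt m$, and equality of the residues gives
\begin{equation}\label{eq:GG}
G_{ij}(-p_n)=\wt G_{ij}(-p_n)\qquad\text{for all }i,j\text{ and all }n\text{ in a set of density one.}
\end{equation}
We claim that
\begin{equation}\label{eq:rate}
G_{ij}(-p)^{1/p}\to1/(a_iv_j),\qquad p\to\infty .
\end{equation}
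For positive vectors $w$ put $r_p(w)=\int(\xi'w)^{-p}\eta_{-p}(d\xi)$. This function is decreasing and homogeneous of degree $-p$. It satisfies $k(-p)^nr_p(w)=\E r_p(\bPi_nw)$, and $r_p(v)=\eta_{-p}(1)\to1$. Given $\ve\in(0,1)$, choose $n$ so large that, entrywise, $\bPi_n\ge\bb^n\ge(1-\ve)\lambda^nvu'$ always, and $\bPi_n\le(1+\ve)\lambda^nvu'$ with some probability $c>0$. Then
\[
c\,(1+\ve)^{-p}\le\big(\lambda^pk(-p)\big)^n\,(u'w)^p\,\frac{r_p(w)}{r_p(v)}\le(1-\ve)^{-p}.
\]
By \eqref{eq:weyl}, $r_p(w)=e^{o(p)}(u'w)^{-p}$ uniformly in $w$. Therefore
\[
\eta_{-p}(\chi_{i,-p})=\E\big[Y_i^{\kappa+p}r_p(\bA_1\Theta)\big]=e^{o(p)}\,\E\big[Y_i^\kappa\,(Y_i/u'\bA_1\Theta)^p\big].
\]
The essential supremum of $Y_i/u'\bA_1\Theta$ is $1/a_i$, and $\vp_{-p}(\hat e_j)$ has a positive limit. This proves \eqref{eq:rate}.

Consequently $v=\wt v$, $a=\wt a$ and $\mu_l=\wt\mu_l$. Now \eqref{eq:weyl} gives $F(0)=\wt F(0)$. For fixed $\nu$, $F(0)$ is proportional to $(1-\varrho^2)^{-1/2}$. So $|\varrho|=|\wt\varrho|$ and $F=\wt F$.

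\smallskip
{\em Step 2: the eigenfunctions.} By \eqref{eq:g} and \eqref{eq:GG}, the function
\[
\vp_{-p}(\hat e_1)\wt\vp_{-p}(\hat e_2)-\vp_{-p}(\hat e_2)\wt\vp_{-p}(\hat e_1)
\]
vanishes at $p_n$ for $n$ in a set of density one. By Proposition~\ref{prop:left} and the Blaschke condition it is zero. Thus $R(s)=\vp_s(\hat e_1)/\vp_s(\hat e_2)$ is the same for both models, for all real $s<s_\infty$.

Write $\xi=u+\tau u_\perp$ and regard elements of $H$ as functions of $\tau$. Then $\hat e_l$ corresponds to $\tau=x_l$, $B$ acts as multiplication by $q$, and $\mu_l(\xi)=\mu_l(1+y_l\tau)$. In particular,
\[
\vp_{-\infty}(\tau)=\prod_{n\ge0}\prod_l(1+q^ny_l\tau)^{-1/2},\qquad \vp_1(\tau)=\xi'(v+\zeta v_\perp)=1+\zeta\tau .
\]
The second formula holds because $T_1$ maps $\xi'w$ to $\xi'(\ba+\bb)w$. Letting $s\to-\infty$ in $R(s)$ gives $\Phi=\wt\Phi$. The value $R(1)=(1+x_1\zeta)/(1+x_2\zeta)$ and the first equation in \eqref{eq:one} determine both numbers $1+x_l\zeta$. Their difference is $\zeta\ne0$. Hence $\zeta$, $x_l$ and $\omega_l$ are the same for both models. It remains to identify $(q,y_1,y_2)$.

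\smallskip
{\em Step 3: two more terms of $k(-p)$.} By Proposition~\ref{prop:left},
\[
k(-p)/c_p=1+k_1/p+k_2/p^2+O(p^{-3}),\qquad\vp_{-p}=\vp_{-\infty}+\psi/p+O(p^{-2}),
\]
with $\psi(0)=0$, and $k_1,k_2$ are common to both models. For Student noise,
\[
\frac{F(w)}{F(0)}=1-\vartheta\,(w_1+w_2)+O(|w|^2),\qquad \vartheta=\frac{\nu+2}{2(\nu-2)(1-\varrho^2)},
\]
with the obvious limit for $\nu=\infty$. Let $S_1,S_2$ be independent gamma variables with shape $\frac12$ and scale $1$, and put $S=S_1+S_2$. The substitution $w_l=S_l/p$ turns \eqref{eq:T} into
\begin{equation}\label{eq:gamma}
\frac{T_{-p}\vp(\tau)}{c_p}=\E\bigg[\frac{e^{S}(1+S/p)^{-p}}{\prod_l(1+y_l\tau)^{1/2}}\;
\vp\Big(\frac{pq\tau+\sum_lx_lS_l}{p+S}\Big)\,
\frac1{F(0)}F\Big(\Big(\frac{S_l}{p\mu_l(1+y_l\tau)}\Big)_{l=1,2}\Big)\bigg].
\end{equation}
Put $M(\tau)=\sum_l\mu_l^{-1}(1+y_l\tau)^{-1}$. Then $L_1=L_1^\circ-\frac\vartheta2ML_0$, where a circle marks terms which do not depend on the noise law. The equation $(1-L_0)\psi=(L_1-k_1)\vp_{-\infty}$, with $\psi(0)=0$, gives
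\[
\psi(\tau)=\psi^\circ(\tau)-\frac\vartheta2\,\vp_{-\infty}(\tau)\sum_{n\ge0}\big(M(q^n\tau)-M(0)\big).
\]
Hence
\[
\vp_{-\infty}'(0)=-\frac{\bar z}2,\qquad\psi'(0)=(\psi^\circ)'(0)+\frac\vartheta2\sum_l\frac{z_l}{\mu_l}.
\]
We now use $k(-p)=T_{-p}\vp_{-p}(0)$ and expand \eqref{eq:gamma} at $\tau=0$. At first order,
\[
k_1=1-\frac{\bar x\bar z}4-\frac\vartheta2\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big).
\]
Since $\bar x\ne0$, both models have the same $\bar z$. At second order only two terms depend both on the noise and on $(q,y_1,y_2)$. They are $\psi'(0)\,\bar x/2$ and
$-\vartheta\,\vp_{-\infty}'(0)\,\E[(\sum_lx_lS_l)(\sum_lS_l/\mu_l)]$. The latter is already known to be the same for both models. Therefore $k_2=\wt k_2$ takes the form
\begin{equation}\label{eq:two}
Q^\circ(\wt q,\wt y_1,\wt y_2)-Q^\circ(q,y_1,y_2)+\frac{\vartheta\bar x}4\Big(\frac1{\mu_1}-\frac1{\mu_2}\Big)(\wt z_1-z_1)=0,
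\end{equation}
where the function $Q^\circ$ involves $x_1$ but not the noise law.

\smallskip
{\em Step 4: the remaining three parameters.} By Step 3 and \eqref{eq:one}, the point $(\wt q,\wt y_1,\wt y_2)$ solves
\begin{equation}\label{eq:line}
\wt y_1+\wt y_2=\bar z(1-\wt q),\qquad\omega_1\wt y_1+\omega_2\wt y_2=\zeta(\Omega-\wt q).
\end{equation}
So does $(q,y_1,y_2)$. The two affine equations are not proportional, since $\zeta\ne0$ and $\Omega>1$. They define a line with direction $(\omega_2-\omega_1,\ \zeta-\bar z\omega_2,\ \bar z\omega_1-\zeta)$. By \eqref{eq:coord}, the points of this line which give positive matrices form an open interval. On it $\Phi$ is real analytic, and it is not constant because $\dot\Phi\ne0$. Since $\Phi=\wt\Phi$, the point $(\wt q,\wt y_1,\wt y_2)$ lies in an at most countable set $\mathcal C$. This set is defined in terms of the equivalence class of $(\ba,\bb)$ alone. In particular, it does not depend on $\varrho$.

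Take a point of $\mathcal C$ with $\wt z_1=z_1$. Then $\wt z_2=z_2$, and the second equation in \eqref{eq:line} gives
\[
\frac{\Omega-\wt q}{1-\wt q}=\frac{\omega_1z_1+\omega_2z_2}{\zeta}=\frac{\Omega-q}{1-q}.
\]
So this point is $(q,y_1,y_2)$. For every other point of $\mathcal C$ the coefficient of $\vartheta$ in \eqref{eq:two} is non-zero, and \eqref{eq:two} holds for at most two values of $\varrho$. We exclude these countably many values. For all other $\varrho$ the two pairs of matrices are equivalent.

\smallskip
{\em Step 5: the sign of $\varrho$.} Since $v=\wt v$, the standardized matrices are equal. Also $\bZ_0^2\stackrel d=\wt\bZ_0^2$, so the limit measures in \eqref{eq:rv} coincide. By \eqref{eq:min},
\[
\rho_{12}(0)=2\,\E\min\big((Z_{1,0}^+)^2\Theta_1,\ (Z_{2,0}^+)^2\Theta_2\big)^\kappa .
\]
For $\varrho>0$ the noise density is strictly larger on the open positive quadrant than the density with correlation $-\varrho$. Thus $\rho_{12}(0)$ determines the sign.
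\end{proof}

\begin{remark}
Some restriction on $(\ba,\bb)$ is needed in Theorems~\ref{thm:alld} and \ref{thm:biv}. If $\ba=va'$, then $\Theta$ is proportional to $v$ and $\bA_tv=(\lambda+a'\diag(\bZ_{t-1}^2)v)\,v$. In this case the extremograms do not depend on the smaller eigenvalues of $\bb$.

Condition \eqref{eq:regular} excludes more than this. For example, it fails if $\beta_{11}=\beta_{22}$, a case which Theorem~\ref{thm:alld} does cover when $\ba$ is invertible. We do not know whether equal thresholds suffice for every invertible $\ba$, or for $d\ge3$. Our results concern the population extremogram. Their proofs use analytic continuation and give no bound on the stability of the reconstruction under sampling error.
\end{remark}

\end{document}
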